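# Denoising piecewise-constant network signals under $\ell_p$ loss: graph-specific minimax rates and a single adaptive estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a signal that changes value across at most $K$ edges of a connected graph and is observed in standard Gaussian noise. We determine the minimax $\ell_p$ risk, up to factors depending only on $p$, as the value of an explicit packing problem on the graph. This holds on every connected graph, for all $K\ge1$ when $1\le p<2$, and for $K$ at least twice the median degree when $2\le p<\infty$. Under the same conditions, one randomized polynomial-time estimator, given neither $K$ nor $p$, attains these rates for all $1<p<\infty$ simultaneously, at any fixed confidence level. For $p=1$ our upper bound is non-constructive. On lattices with $p<2$, the rates can be polynomially smaller than those implied by an optimal squared-error bound.

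## I. INTRODUCTION

Removing noise from a signal on a network is a basic task of graph signal processing. Its theory has been developed almost entirely for squared error, which does not distinguish a few large mistakes from many small ones. The $\ell_p$ losses do, and this raises two questions. Which features of a network determine the accuracy attainable in $\ell_p$? Does each loss need its own estimator?

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices, carrying a signal that changes across at most $K$ edges. Kang, Fryzlewicz, Chu, Kramer and Kolaczyk [10, Theorem III.1] bound the mean squared error of thresholding in their tail-greedy unbalanced Haar (TGUH) basis by $\mathcal O(K\log^2N/N)$, for a fixed greediness parameter.

We strengthen that theorem in three respects. The bound becomes a quantity specific to the graph, with a matching lower bound. It covers every $\ell_p$ loss, $1\le p<\infty$. For $p>1$, one polynomial-time estimator attains it for all losses on a single event. The lower bound needs no further assumption when $p<2$. When $p\ge2$, it needs $K$ to be at least twice the median degree.

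### A. Related work

For squared error, Sharpnack, Singh and Krishnamurthy [19] construct sparse spanning tree wavelets, and Padilla et al. [17] reduce any connected graph to a path by depth-first search. On a path the minimax total squared error is of order $K\log(eN/K)$ for $2\le K<N$; see Gao, Han and Zhang [7]. That worst-case order is therefore not new. The closest graph-specific result is by Fan and Guan [5]. They attain $K\log(e|E|/K)$ in polynomial time and, for $K\ge4\bar d$, prove a lower bound smaller by a factor of the average degree $\bar d$. They close this gap for a different, edge-weighted signal class. Our case $p=2$ closes it for the original class.

For other losses, Donoho and Johnstone [4] treat sparse sequences. Li, Guo and Munk [14] show that multiscale segmentation of bounded step functions on a line is optimal in every $L^p$, $p<\infty$, up to a logarithmic factor. We know of no earlier matching bounds on general graphs for $p\ne2$.

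Several of our tools are borrowed. Loss-specific pairwise comparisons appear in Goldenshluger [8] and Baraud [2]. Choosing the simplest fit that passes a family of tests follows Frick, Munk and Sieling [6]. The linear relaxation and its rounding are those of Kleinberg and Tardos [11]. Bounding a Gaussian supremum through the information in a random maximizer goes back to [18] and [1]; see [15], [20] for recent rate-distortion treatments. Cutting a graph along metric balls is classical [12]. The main new ingredient is Lemma VI.1, which shows that random sets with small boundaries have short approximate descriptions unless the graph contains a valuable packing of *fixed* disjoint sets.

Section II defines the packing problem and the calibration of a network. Section III gives the estimator and the theorems, Section IV evaluates the rates on particular networks, and Section V lists open questions. All proofs are in Section VI.

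## II. PACKING PROFILE AND CALIBRATION OF NETWORKS

For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. For $h\in\mathbb R^V$, let $\partial h$ be the set of edges $uv$ with $h(u)\ne h(v)$. Norms are unnormalized, and $\Lambda(\pi)=\log(e/\pi)$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $p$, and $C$ denotes an absolute constant.

A *packing* is a family of disjoint nonempty sets $A\subseteq V$ with weights $\pi_A\in(0,1]$. Its *cost* is $\sum_A\pi_A|\partial A|$. The *packing profile* $\Phi_p$ is defined by

$$
\Phi_p(k)^p=\sup\Big\{\sum_A\pi_A\,|A|^{1-p/2}\,\Lambda(\pi_A)^{p/2}\ :\ \sum_A\pi_A|\partial A|\le k\Big\},\tag{1}
$$

and the sum being maximized is the *value* of the packing. To interpret it, switch each $A$ on with probability $\pi_A$, at the barely detectable height $\sqrt{\Lambda(\pi_A)/|A|}$. Dividing all weights by $a$ shows that

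$$
\Phi_p(ak)^p\le a\,\Phi_p(k)^p\qquad(a\ge1).\tag{2}
$$

Our method never solves (1). It works with a related norm. For a partition $P$ of $V$, let $\operatorname{cut}(P)$ count the edges between parts, and let $\Pi_P$ average a vector over each part. Put

$$
S_{p,k}(z)=\max_P\ \big(1+\operatorname{cut}(P)/k\big)^{-1/p}\,\|\Pi_Pz\|_p .\tag{3}
$$

This norm satisfies $S_{p,k}(z)\le\|z\|_p\le\sigma_p\|z\|_2$, where $\sigma_p=N^{\max(1/p-1/2,\,0)}$.

A *soft signal* $x$ assigns to each vertex a finitely supported probability distribution $x_v$ on the grid $N^{-1}\mathbb Z$. Its boundary size is $c(x)=\sum_{uv\in E}d_{\rm TV}(x_u,x_v)$. Grid-valued signals are identified with point masses. For $p>1$, let $\psi_p(s)=\operatorname{sign}(s)|s|^{p-1}$, and compare two soft signals on data $g$ through

$$
T_p(x,y;g)=\sum_v\sum_{a,b}x_v(a)\,y_v(b)\,\psi_p(a-b)\Big(\frac{a+b}2-g(v)\Big).\tag{4}
$$

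This statistic is bilinear and antisymmetric in $(x,y)$. Large values are evidence against $x$.

Given an error probability $\delta\in(0,1/2]$, a network is calibrated in three steps.

1) Let $J=\lceil\log N\rceil+1$ and $\mathcal P=\{2J/j:1\le j<2J\}$. With $C_0$ a sufficiently large absolute constant, set
$$
b_p=\begin{cases}N^{1/p-1/2}\sqrt{\log(e/\delta)},&p<2,\\ \sqrt{\log(eN/\delta)},&p\ge2,\end{cases}
\qquad
\kappa_p=\begin{cases}(p-1)^{-1}(2-p)^{-2},&p<2,\\ 1,&p\ge2.\end{cases}
$$

2) Simulate $2\lceil4\log(4|\mathcal P||E|/\delta)\rceil+1$ independent standard Gaussian vectors $z$. For each $z$, each $p\in\mathcal P$ and each integer $1\le k\le|E|$, solve the linear program
$$
U_{p,k}(z)^p=\max\big\{T_p(0,y;z):\ c(y)\le k,\ \text{every }y_v\text{ is supported in }[-\|z\|_\infty,\|z\|_\infty]\big\}.
$$

3) Let $\hat U_{p,k}$ be the median of the simulated values $U_{p,k}(z)$, and set $\tau_{p,k}=C_0\kappa_p(\hat U_{p,k}+b_p)$.

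The thresholds $\tau_{p,k}$ do not involve the data, so they can be reused for every signal on the network.

## III. DENOISING GRAPH SIGNALS UNDER $\ell_p$ LOSS

As in [10], we observe $g=f+\epsilon$, where the $\epsilon(v)$ are independent $N(0,1)$ and
$$f\in\mathcal F_K=\{h\in\mathbb R^V:|\partial h|\le K\}$$
for an integer $K\ge1$. The minimax risk, over possibly randomized estimators, is
$$
R_p(K)=\inf_{\tilde f}\sup_{f\in\mathcal F_K}\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p}.
$$
For lower bounds with $p\ge2$ we use the condition

$$\text{at least }N/2\text{ vertices have degree at most }K/2.\tag{D}$$

It is implied by the condition $K\ge4\bar d$ of [5].

**Theorem III.1.** *Let $G$ be connected, $K\ge1$ and $1\le p<\infty$. Then $R_p(K)\lesssim\Phi_p(K)$. If $p<2$, or if (D) holds, then*
$$R_p(K)\asymp\Phi_p(K),$$
*and every estimator satisfies $\sup_{f\in\mathcal F_K}\mathbb P\big(\|\tilde f-f\|_p>c_p\Phi_p(K)\big)>1/4$, where $c_p>0$ depends only on $p$.*

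Some condition is needed at $p=2$. On the complete graph with $K=N-2$, the class contains only constants, so $R_2(K)=1$, whereas $\Phi_2(K)\gtrsim\sqrt{\log N}$.

We now define the adaptive estimator. Let $W=1+\sqrt{2\log(8N/\delta)}$. Let $\mathcal X_k$ consist of the soft signals with $c(x)\le k$ for which each $x_v$ is supported in $[g(v)-W,g(v)+W]$.

---
**Algorithm 1** Denoising for all losses at once

**Input:** graph $G$, data $g$, error probability $\delta$

1. Compute the thresholds $\tau_{p,k}$ of Section II.
2. **For** $k=1,\dots,|E|$, look for $x\in\mathcal X_k$ such that
$$T_p(x,y;g)\le(8\tau_{p,k'})^p\quad\text{for all }p\in\mathcal P,\ k\le k'\le|E|,\ y\in\mathcal X_{k'}.\tag{5}$$
3. At the first success, **return** $\hat f(v)=\sum_a a\,x_v(a)$. If there is none, return $\hat f=g$.
---

The running time is polynomial in $N$ and $\log(1/\delta)$. Each vertex has $\mathcal O(NW)$ admissible labels. The maximum over $y$ in (5) is a linear program whose objective is linear in $x$, so duality turns each search into one linear system of polynomial size. The proof leaves a factor of two of slack in (5), so coefficients of polynomial precision suffice.

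**Theorem III.2.** *Let $G$ be connected, $K\ge1$, $f\in\mathcal F_K$ and $0<\delta\le1/2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|\hat f-f\|_\infty\le2W$ and*
$$
\|\hat f-f\|_p\lesssim\Phi_p(K)+b_p\qquad\text{for all }1<p<\infty\text{ simultaneously.}
$$
*If $p<2$, or if (D) holds, the right side is $\lesssim R_p(K)\sqrt{\log(e/\delta)}$.*

Under these conditions, not knowing the sparsity or the loss costs only a constant factor at any fixed confidence level.

## IV. APPLICATIONS

### A. Explicit rates

**Corollary IV.1.** *Let $1\le K\le N$, $1\le p<\infty$ and $Z_p=K^{1/p}\sqrt{\log(eN/K)}$.*

*(a) On every connected graph, $\Phi_p(K)\lesssim N^{1/p-1/2}\sqrt K$ for $p<2$, and $\Phi_p(K)\lesssim Z_p$ for $p\ge2$. The path attains both orders.*

*(b) On the $w\times n$ grid with $w\le n$, and for $p<2$,*
$$R_p(K)\asymp N^{1/p-1/2}\sqrt{1+K/w}+Z_p .$$

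*(c) Suppose that all degrees are at most $\Delta$ and that $|\partial A|\ge c_0\sqrt{|A|}$ whenever $|A|\le N/2$. Then for $p<2$, with constants depending also on $\Delta$ and $c_0>0$,*
$$R_p(K)\asymp N^{1/p-1/2}+Z_p .$$

Part (c) covers bounded-degree expanders and cubic lattices of any fixed dimension at least two [3]. Part (b) shows a dependence on geometry that squared error misses. For $8\le K\le N$, all these grids have the same $\ell_2$ rate, while for $p<2$ the width matters.

### B. Comparison with TGUH thresholding

Take $p=2$ and $\delta=1/N$. Theorem III.2 and part (a) give mean squared error $\mathcal O(K\log(eN/K)/N)$ with probability tending to one. Consistency thus holds for $K=o(N)$, whereas [10] assumes $K=o(N/\log^2N)$.

For $p<2$ the gain can be polynomial. On the square lattice with $K=\sqrt N$ and $p=4/3$, our error is of order $N^{3/8}\sqrt{\log N}$. Hölder's inequality applied to the optimal $\ell_2$ bound gives only $N^{1/2}\sqrt{\log N}$.

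A sharper analysis of the rule in [10] cannot close this gap for balanced merge trees. Suppose the tree contains $\lfloor K/4\rfloor$ disjoint meta nodes of size of order $N/K$, and put one spike in each. As the spike heights grow, the rule keeps all coefficients at ancestors of these nodes with probability tending to one. The estimate then has the same average as $g$ on each of them. By Jensen's inequality its worst-case $\ell_p$ risk is $\gtrsim N^{1/p-1/2}\sqrt K$, which is $N^{1/2}$ in this example.

## V. DISCUSSION & FUTURE RESEARCH

One packing problem governs piecewise-constant denoising in $\ell_p$, without restriction for $p<2$ and under (D) for $p\ge2$. Three questions remain. First, we have no efficient estimator attaining $\Phi_1$ on every graph, and the constants in Theorem III.2 are not uniform in $p$; in particular they diverge as $p\downarrow1$ and as $p\uparrow2$. Second, when $p\ge2$ and (D) fails, our proof gives only $R_p\lesssim\Phi_p\lesssim R_p+\sqrt{\log N}$. Third, Algorithm 1 is much slower than TGUH, and we have not tested it numerically. A nearly linear-time method with the same guarantee would be valuable.

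## VI. PROOFS

The lemmas are collected in Section VI-D and do not rely on the theorems. We write $\epsilon(B)=\sum_{v\in B}\epsilon(v)$, and $H$ for Shannon entropy in nats. Sums over levels $s,t$ run over the dyadic numbers $2^j$, $j\in\mathbb Z$. We use the standard facts that a $\sigma$-Lipschitz function $F$ of $\epsilon$ has variance at most $\sigma^2$ and satisfies $\mathbb P(F>\mathbb EF+\sigma u)\le e^{-u^2/2}$.

### A. Proof of Theorem III.1

*Upper bound for $p>1$.* Let $\tilde f$ minimize $S_{p,K}(g-h)$ over $h\in\mathcal F_K$, a finite union of subspaces. Since $|\partial(\tilde f-f)|\le2K$,
$$\|\tilde f-f\|_p\le3S_{p,K}(\tilde f-f)\le6S_{p,K}(\epsilon).$$
Lemma VI.3 gives $\mathbb E\,S_{p,K}(\epsilon)^p\lesssim\Phi_p(K)^p$, as required.

*Upper bound for $p=1$.* In the Gaussian location model with a nonnegative convex continuous loss, the minimax risk over a set equals the supremum of the Bayes risks of finitely supported priors on it. This is the minimax theorem [9, Ch. 4 and App. A]. Fix such a prior on $\mathcal F_K$ and draw $(f,g)$. Draw $f'$ from the posterior, independently of $f$ given $g$, and put $d=f-f'$. The Bayes risk is at most $\mathbb E\|d\|_1$. Moreover $\epsilon'=g-f'$ is standard Gaussian and $d=\epsilon'-\epsilon$.

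Let $B_t^\pm=\{v:t<\pm d(v)\le2t\}$. Only finitely many $t$ occur, and $\sum_t|\partial B_t^\pm|\le4K$ for each sign. Apply Lemma VI.1 to each sign with $\eta=2^{-10}$, obtaining approximations $\tilde B_t^\pm$. Let $m_t$ and $\lambda_t$ be the quantities in that lemma, summed over the two signs. Then, using (2),
$$Q:=\sum_ttm_t\le\mathbb E\|d\|_1,\qquad L:=\sum_tt\lambda_t\le C\Phi_1(K).$$

Construct a vector $\varphi$, starting from zero. For each $t$ in increasing order, overwrite it by $+1$ on $\tilde B_t^+$ and then by $-1$ on $\tilde B_t^-$. If $v\in B_t^\pm$ and $\varphi(v)\ne\operatorname{sign}d(v)$, then $v\in B_s^\pm\triangle\tilde B_s^\pm$ for some $s\ge t$ and some sign. In that case $|d(v)|-d(v)\varphi(v)\le4t\le4s$. Hence
$$\mathbb E\|d\|_1\le\mathbb E\langle d,\varphi\rangle+4\eta Q+4L .$$

The change $\Delta_t$ made at stage $t$ is a function of $(\tilde B_s^\pm)_{s\le t}$. Therefore $H(\Delta_t)\le\eta\sum_{s\le t}s^2m_s$, and also $\mathbb E\|\Delta_t\|_2^2\le4(2m_t+\lambda_t)$. Lemma VI.2 with $\beta=t\sqrt\eta$ gives
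$$|\mathbb E\langle\epsilon,\Delta_t\rangle|\le\sqrt\eta\,\Big(4tm_t+2t\lambda_t+\sum_{s\le t}\frac st\,sm_s\Big),$$
and the same bound holds for $\epsilon'$. Summing over $t$ yields $\mathbb E\langle d,\varphi\rangle\le\sqrt\eta\,(12Q+4L)$. Since $12\sqrt\eta+4\eta<1/2$, we conclude that $\mathbb E\|d\|_1\le16L\le C\Phi_1(K)$.

*Lower bound.* We use a sparse prior of the kind in [4]. Call $A$ *cheap* if $|\partial A|\le K/2$, and first take a packing of cheap sets with cost at most $K$. Let $\omega_A$ be independent Bernoulli variables with means $q_A=\pi_A/4$, and put
$$f=\sum_A\omega_Ah_A\mathbf 1_A,\qquad h_A=\sqrt{\Lambda(\pi_A)/|A|}.$$
By Markov's inequality, the event $\Omega_A=\{\sum_{A'\ne A}\omega_{A'}|\partial A'|\le K/2\}$ has probability at least $1/2$. On it, $f\in\mathcal F_K$ for both values of $\omega_A$.

Condition on the other $\omega_{A'}$, and let $p_0,p_1$ be the densities of $g$ for $\omega_A=0,1$. With $p_1$-probability $1/2$ we have $p_1/p_0\le e^{\Lambda(\pi_A)/2}\le(1-q_A)/q_A$. Thus $\int\min\{(1-q_A)p_0,q_Ap_1\}\ge q_A/2$. The losses $\sum_{v\in A}|\tilde f(v)-f(v)|^p$ under the two hypotheses add up to at least $2^{1-p}|A|h_A^p$. So every estimator has worst-case expected $p$-th power loss at least
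$$
\sum_A\mathbb E\Big[\mathbf 1_{\Omega_A}\sum_{v\in A}|\tilde f(v)-f(v)|^p\Big]\ \ge\ 2^{-p-3}\sum_A\pi_A|A|^{1-p/2}\Lambda(\pi_A)^{p/2}.\tag{6}
$$
Apply (6) to $\{V\}$ with weight one, and to the cheap singletons with weights $1/N$. This gives
$$R_p(K)\gtrsim N^{1/p-1/2},\qquad\text{and under (D),}\quad R_p(K)\gtrsim\sqrt{\log(eN)}.\tag{7}$$

In a general packing of cost at most $K$, the sets that are not cheap have total weight at most $2$. By Lemma VI.4 their value is $\lesssim N^{1-p/2}$ if $p<2$, and $\lesssim\log^{p/2}(eN)$ if $p\ge2$. With (6) and (7), this proves $\Phi_p(K)\lesssim R_p(K)$ under the stated conditions.

*Lower bound in probability.* Suppose that $\tilde f$ has error at most $r$ with probability at least $3/4$ throughout $\mathcal F_K$. It suffices to show $R_p(K)\lesssim r$. We combine the median trick [16] with Lepski's method [13].

For each $m\ge1$, take fresh standard Gaussian vectors $\xi_1,\dots,\xi_m$ with average $\bar\xi$. The vectors $g_i=g+\sqrt m(\xi_i-\bar\xi)$ are independent $N(f,mI)$. As $\mathcal F_K$ is a cone, each estimate $\sqrt m\,\tilde f(g_i/\sqrt m)$ has error at most $r\sqrt m$ with probability at least $3/4$. Let $\tilde f_m$ be one of these estimates lying within $2r\sqrt m$ of more than half of them, or zero if there is none. By Hoeffding's inequality, $\|\tilde f_m-f\|_p\le3r\sqrt m$ with probability at least $1-e^{-m/8}$.

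The first index $m_0$ from which all these inequalities hold has exponential tails. Let $\hat m$ be the least index such that $\|\tilde f_{\hat m}-\tilde f_m\|_p\le6r\sqrt m$ for all $m\ge\hat m$. Then $\hat m\le m_0$ and $\|\tilde f_{\hat m}-f\|_p\le9r\sqrt{m_0}$. Hence $R_p(K)\lesssim r$. $\square$

### B. Proof of Theorem III.2

We may assume $K\le|E|$. Write $\mu_{p,k}=\mathbb E\,S_{p,k}(\epsilon)$.

*Calibration.* For every $z$,
$$\tfrac12\big(S_{p,k}(z)-1\big)\le U_{p,k}(z)\le8S_{p,k}(z).\tag{8}$$
The right inequality is Lemma VI.5 with $h_0=0$. For the left one, let $P$ attain (3) and put $\omega=(1+\operatorname{cut}(P)/k)^{-1}$. Let $d$ be $\Pi_Pz$ rounded toward zero to the grid, so that $\|d-\Pi_Pz\|_p\le1$. Let $y_v$ put mass $\omega$ at $d(v)$ and the rest at $0$. Then $c(y)\le k$ and
$$T_p(0,y;z)=\omega\big(\langle\psi_p(d),\Pi_Pz\rangle-\tfrac12\|d\|_p^p\big)\ge\tfrac12\omega\|d\|_p^p,$$
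which proves (8).

By Chebyshev's inequality, each simulated $z$ has $|S_{p,k}(z)-\mu_{p,k}|\le2\sigma_p$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ a majority of the simulations do so for every pair $(p,k)$. Since $b_p\ge\sigma_p\ge1$ and $\hat U_{p,k}\ge0$, (8) then gives
$$\tfrac14(\mu_{p,k}+b_p)\le\hat U_{p,k}+b_p\le17(\mu_{p,k}+b_p).\tag{9}$$
We work on the intersection of this event, the event of Lemma VI.6, and $\{\|\epsilon\|_\infty\le W-1\}$. It has probability at least $1-\delta$. The sup-norm bound follows from $\|\hat f-g\|_\infty\le W$.

*Exponents in $\mathcal P$.* Let $f^\circ$ be $f$ rounded down to the grid. Then $f^\circ\in\mathcal X_K$ and $\|f-f^\circ\|_p\le1$. If $C_0$ is large enough, Lemma VI.6 and (9) give $S_{p,k}(g-f^\circ)\le\tau_{p,k}$ for all $p\in\mathcal P$ and all $k$. By Lemma VI.5, $x=f^\circ$ satisfies (5) at $k=K$, even with the right side halved.

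The algorithm therefore stops at some $k\le K$, with a soft signal $x$ satisfying $T_p(x,f^\circ;g)\le(8\tau_{p,K})^p$. Put $L^p=\sum_{v,a}x_v(a)|a-f^\circ(v)|^p$. Lemma VI.5 gives
$$\tfrac12L^p-4L^{p-1}\tau_{p,K}\le(8\tau_{p,K})^p .$$
Either $L\le16\tau_{p,K}$, or the left side is at least $L^p/4$. In both cases $L\le32\tau_{p,K}$. By Jensen's inequality and (9),
$$\|\hat f-f\|_p\le L+1\le C\kappa_p(\mu_{p,K}+b_p)\qquad(p\in\mathcal P).\tag{10}$$

*All exponents.* Given $p\in(1,\infty)$, choose $p'\in\mathcal P$ with $1/p'$ nearest to $1/p$, subject to $p'<2$ if $p<2$ and $p'\ge2$ otherwise. Then $|1/p-1/p'|\le1/(2J)$. Since $N^{1/J}\le e$ and $1+|E|\le N^2$, replacing $p$ by $p'$ changes $\|\cdot\|_p$, $S_{p,K}$ and $b_p$ by at most absolute constant factors. If $p<2$, the distance from $1/p'$ to $\{1/2,1\}$ is at least half that from $1/p$. So in all cases $\kappa_{p'}\lesssim1$.

Now (10) at $p'$ and Lemma VI.3 at $p$ give $\|\hat f-f\|_p\lesssim\Phi_p(K)+b_p$. The last assertion follows from Theorem III.1 and (7). $\square$

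### C. Proof of Corollary IV.1

Every packing of cost at most $K$ has total weight at most $K$, because proper nonempty sets have nonempty boundary. The upper bounds in (a) thus follow from Lemma VI.4.

For the lower bounds, we use three packings. The packing $\{V\}$ gives $\Phi_p\ge N^{1/p-1/2}$. When degrees are at most $\Delta$, singletons with weights $K/(\Delta N)$ give $\Phi_p\ge\Delta^{-1/p}Z_p$. On the grid with $m=\lfloor K/w\rfloor\ge1$, take $m$ disjoint $w\times\lfloor n/m\rfloor$ blocks with weights $1/2$. For $p<2$ they give $\Phi_p\gtrsim N^{1/p-1/2}\sqrt m$. The path is the case $w=1$.

For the upper bounds in (b) and (c), at most one set in a packing has $|A|>N/2$, and its value is $\lesssim N^{1-p/2}$. For sets with $|\partial A|\ge c_0\sqrt{|A|}$, use $|A|^{1-p/2}\le\sqrt{|A|}$ and (14) with $\omega=K/N$. Their total value is at most a constant times
$$\Lambda(K/N)^{p/2}\sum_A\pi_A|\partial A|+\frac KN\sum_A|A|\le2Z_p^p .$$
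With Theorem III.1, this proves (c).

On the grid, sets with $|\partial A|\ge w$ have total weight at most $K/w$, and Lemma VI.4 applies with $m=\max(1,K/w)$. If $|\partial A|<w$, then $\mathbf 1_A$ is constant on some row and on some column, and all constant lines carry the same value. So either $A$ or its complement lies in the product of the nonconstant rows and columns, which has size at most $|\partial A|^2/4<N/4$. When $|A|\le N/2$, this forces $|\partial A|\ge2\sqrt{|A|}$, the case already treated. This proves (b). $\square$

### D. Supporting lemmas

**Lemma VI.1.** *Let $p\ge1$, $k>0$ and $0<\eta\le1$. Let $B_t\subseteq V$ be random sets indexed by finitely many dyadic $t$, with $\sum_t\mathbb E|\partial B_t|\le k$, and put $m_t=\mathbb E|B_t|$. There are sets $\tilde B_t$, each a function of $B_t$, and numbers $\lambda_t\ge0$ such that*
$$
H(\tilde B_t)\le\eta t^2m_t,\qquad\mathbb E|B_t\triangle\tilde B_t|\le\eta m_t+\lambda_t,\qquad\sum_tt^p\lambda_t\le C_{p,\eta}\,\Phi_p(k)^p .
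$$

*Proof. Step 1: landmarks.* Fix $t$ and define
$$\pi(v)=\mathbb P(v\in B_t),\qquad\rho(u,v)=\mathbb P\big(\mathbf 1_{B_t}(u)\ne\mathbf 1_{B_t}(v)\big).$$
Then $\rho$ is a pseudometric, $|\pi(u)-\pi(v)|\le\rho(u,v)$, and $\sum_{uv\in E}\rho(u,v)=\mathbb E|\partial B_t|$. Let $\nu(v,r)$ be the number of vertices in the closed $\rho$-ball of radius $r$ about $v$.

A vertex with $\pi(v)>0$ has *type* $a$ if $a$ is dyadic and $a\le\pi(v)<2a$. For type $a$ and integers $i\ge0$, set
$$r_i=\frac{\eta a}{2}\,4^{-i},\qquad s_i=\frac{8\Lambda(a)}{\eta t^2}\,256^{-i}.$$
The ball of radius $r_0$ about a vertex of type $a$ lies in $V_a=\{u:a/2\le\pi(u)<4a\}$. Each vertex belongs to at most three of the $V_a$, and $\sum_aa|V_a|\le4m_t$.

Call a vertex of type $a$ *heavy* if $\nu(v,r_0)\ge s_0$, and *light* otherwise. Among the heavy vertices of each type, choose a maximal set of landmarks at pairwise distances greater than $2r_0$. Their $r_0$-balls are disjoint, so type $a$ has at most $|V_a|/s_0$ landmarks. Assign each heavy $v$ to a landmark within distance $2r_0\le\eta\pi(v)$.

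Let $\tilde B_t$ consist of the heavy vertices whose landmark lies in $B_t$. The indicator that a landmark $z$ of type $a$ lies in $B_t$ has entropy at most $\pi(z)\Lambda(\pi(z))\le2a\Lambda(a)$. Hence
$$H(\tilde B_t)\le\sum_a2a\Lambda(a)\,|V_a|/s_0\le\eta t^2m_t .$$
The second claim holds with $\lambda_t=\sum_{v\text{ light}}\pi(v)$. It remains to bound these numbers.

*Step 2: light vertices produce fixed sets.* For a light $v$, let $i(v)$ be the largest $i$ with $\nu(v,r_i)<s_i$. It exists because $\nu\ge1$. Consider the *class* of light vertices with given $(t,a,i)$. Choose in it a maximal set of centers at pairwise distances greater than $r_i$. The $r_i$-balls about the centers cover the class, so it has at most $s_i$ vertices per center.

Let $A_z$ be the ball of radius $R$ about the center $z$, where $R\in[r_i/4,r_i/2]$. These balls are disjoint, and the maximality of $i$ gives
$$s_i/256\le|A_z|<s_i.\tag{11}$$
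Let $k_{t,a}$ be the total $\rho$-length of the edges meeting $V_a$, so that $\sum_{t,a}k_{t,a}\le6k$. For uniformly random $R$, an edge $uv$ lies in $\partial A_z$ with probability at most $4\rho(u,v)/r_i$. This is possible for at most two centers, and only if the edge meets $V_a$. We can therefore fix $R$ with $\sum_z|\partial A_z|\le8k_{t,a}/r_i$.

Give these sets the *tag* $\theta=a8^{-i}$. List the sets from all classes, with multiplicity, writing $t_A,i_A,\theta_A$ for the parameters of a listed set $A$. Then
$$\sum_A\theta_A|\partial A|\le\frac{16}\eta\sum_{t,a,i}2^{-i}k_{t,a}\le\frac{192k}\eta.\tag{12}$$
By (11), a class contributes at most $512\,a\sum_z|A_z|$ to $\lambda_t$. Since $p\ge1$, we have $at^p\le\theta\,2^{-i}(16^it)^p$. Therefore
$$\sum_tt^p\lambda_t\le512\sum_A\theta_A\,2^{-i_A}(16^{i_A}t_A)^p\,|A|.\tag{13}$$

*Step 3: sets with the same tag.* Fix $\theta$. Partition the union of the sets tagged $\theta$ into atoms $D$, according to which of those sets contain a vertex. Give every atom weight $\theta$. This is a packing; denote its cost by $k_\theta$ and its value by $Y_\theta$. An edge in some $\partial D$ lies in the boundary of a set tagged $\theta$, and it borders at most two atoms. So (12) gives $\sum_\theta k_\theta\le k':=384k/\eta$.

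The sets tagged $\theta$ that contain a given atom $D$ have distinct pairs $(t,i)$, because $\theta$ and $i$ determine $a$ and the sets of one class are disjoint. By (11) and $\theta\le a$, each such pair satisfies $(16^it)^2\le8\Lambda(\theta)/(\eta|D|)$. Summing geometric series, first in $t$ and then in $i$,
$$\sum_{A\supseteq D,\ \theta_A=\theta}2^{-i_A}(16^{i_A}t_A)^p\le4\Big(\frac{8\Lambda(\theta)}{\eta|D|}\Big)^{p/2}.$$
Thus (13) is at most $C_{p,\eta}\sum_\theta Y_\theta$.

*Step 4: summing over tags.* Multiply the weights of the packing with tag $\theta$ by $\beta=\min(\theta^{-1/2},k'/k_\theta)\ge1$, reading $k'/0$ as $\infty$. Its cost is then at most $k'$, and $\Lambda(\beta\theta)\ge\Lambda(\sqrt\theta)\ge\Lambda(\theta)/2$. Hence $\beta\,2^{-p/2}Y_\theta\le\Phi_p(k')^p$, which gives
$$Y_\theta\le2^{p/2}\,\Phi_p(k')^p\big(\sqrt\theta+k_\theta/k'\big).$$
The last factor sums to less than $5$ over dyadic $\theta\le1$. Applying (2) completes the proof. $\square$

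The next inequality is a standard one, of the type used in [18].

**Lemma VI.2.** *Let $\varphi$ be a random vector taking finitely many values, with arbitrary dependence on $\epsilon$. For every $\beta>0$,*
$$|\mathbb E\langle\epsilon,\varphi\rangle|\le\tfrac\beta2\,\mathbb E\|\varphi\|_2^2+H(\varphi)/\beta .$$

*Proof.* The sum $\sum_y\mathbb P(\varphi=y)\exp(\pm\beta\langle\epsilon,y\rangle-\beta^2\|y\|_2^2/2)$ has mean one. Keep only the term $y=\varphi$ and apply Jensen's inequality. $\square$

**Lemma VI.3.** *For $1<p<\infty$ and $k\ge1$, $\ \mathbb E\,S_{p,k}(\epsilon)^p\lesssim\Phi_p(k)^p$.*

*Proof.* Define
$$\Xi(k)=\sup\sum_tt^{p-1}\,\mathbb E\big[\epsilon(B_t)-t|B_t|\big].$$
The supremum is over finite families of random sets, coupled arbitrarily with a standard Gaussian vector $\epsilon$, with $\sum_t\mathbb E|\partial B_t|\le k$. Since $p>1$, we have $\Xi(k)\le\sum_v\sum_tt^{p-1}\mathbb E(\epsilon(v)-t)_+<\infty$. Replacing all sets by $\emptyset$ on the toss of an independent fair coin shows that $\Xi(2k)\le2\Xi(k)$.

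Fix a power of two $M$ with $M^{p-1}\ge8$, and $\eta>0$ with $2\sqrt\eta+2M\eta\le1$. Apply Lemma VI.1 to an admissible family. Given $\tilde B_t$, draw $B_t'$ from the conditional law of $B_t$, independently of $(\epsilon,B_t)$. Then $(B_t',\tilde B_t)$ has the law of $(B_t,\tilde B_t)$, so
$$\mathbb E|B_t\triangle B_t'|\le2\eta m_t+2\lambda_t .$$
Lemma VI.2 with $\varphi=\mathbb E[\mathbf 1_{B_t}\mid\tilde B_t]$ and $\beta=t\sqrt\eta$ gives $\mathbb E\,\epsilon(B_t')\le2\sqrt\eta\,tm_t$.

Put $D_t=B_t\setminus B_t'$ and $D_t'=B_t'\setminus B_t$, so that $\epsilon(B_t)=\epsilon(B_t')+\epsilon(D_t)-\epsilon(D_t')$. By the choice of $\eta$,
$$
\mathbb E\big[\epsilon(B_t)-t|B_t|\big]\le\mathbb E\big[\epsilon(D_t)-Mt|D_t|\big]+\mathbb E\big[-\epsilon(D_t')-Mt|D_t'|\big]+2Mt\lambda_t .
$$
Each of the families $(D_t)$ and $(D_t')$ has total expected boundary at most $2k$, and $-\epsilon$ is standard Gaussian. Multiply by $t^{p-1}$, sum, and reindex these two families by $Mt$. Taking the supremum gives
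$$\Xi(k)\le2M^{1-p}\,\Xi(2k)+2MC_{p,\eta}\Phi_p(k)^p\le\tfrac12\Xi(k)+2MC_{p,\eta}\Phi_p(k)^p .$$
Thus $\Xi(k)\lesssim\Phi_p(k)^p$.

Now let $P$ attain $S_{p,k}(\epsilon)$, and put $X=\Pi_P\epsilon$ and $\omega=(1+\operatorname{cut}(P)/k)^{-1}$. With conditional probability $\omega$ given $\epsilon$, set $B_t=\{v:2t<X(v)\le4t\}$ for all $t$. Otherwise let all $B_t$ be empty. The total expected boundary is at most $2\,\mathbb E[\omega\operatorname{cut}(P)]\le2k$. Since $B_t$ is a union of parts, $\epsilon(B_t)-t|B_t|\ge t|B_t|$. By monotone convergence,
$$\mathbb E\big[\omega\|X_+\|_p^p\big]\le4^p\sum_tt^p\,\mathbb E|B_t|\le4^p\,\Xi(2k).$$
The negative part is treated in the same way, and $S_{p,k}(\epsilon)^p=\omega\|X\|_p^p$. $\square$

**Lemma VI.4.** *For $\pi,\omega\in(0,1]$,*
$$\pi\Lambda(\pi)^{p/2}\lesssim\pi\Lambda(\omega)^{p/2}+\omega.\tag{14}$$
*A packing of total weight at most $m$, where $1\le m\le N$, has value $\lesssim N^{1-p/2}m^{p/2}$ if $1\le p<2$, and $\lesssim m\Lambda(m/N)^{p/2}$ if $p\ge2$.*

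*Proof.* If $\pi\ge\omega^2$, then $\Lambda(\pi)\le2\Lambda(\omega)$. Otherwise $\pi\Lambda(\pi)^{p/2}\lesssim\sqrt\pi\le\omega$. This proves (14).

For $p\ge2$, use $|A|^{1-p/2}\le1$ and take $\omega=m/N$. For $p<2$, put $\alpha=1-p/2$ and $\omega_A=m|A|/N$. The term of $A$ is $\lesssim(N/m)^\alpha(\pi_A+\omega_A)$. When $\omega_A\le1$, this follows from (14) and the boundedness of $\omega^\alpha\Lambda(\omega)^{p/2}$. When $\omega_A>1$, it follows from $\omega_A^\alpha\le\omega_A$. Finally, $\sum_A(\pi_A+\omega_A)\le2m$. $\square$

**Lemma VI.5.** *Let $p>1$ and $g\in\mathbb R^V$. Let $h_0$ be grid-valued with $|\partial h_0|\le k$, and let $c(y)\le k$. Put $S=S_{p,k}(g-h_0)$ and $L^p=\sum_{v,a}y_v(a)|a-h_0(v)|^p$. Then*
$$\big|T_p(y,h_0;g)-\tfrac12L^p\big|\le4L^{p-1}S\qquad\text{and}\qquad T_p(h_0,y;g)\le\tfrac12(8S)^p .$$

*Proof.* The rounding of Kleinberg and Tardos [11] provides a random signal $h$ with $h(v)\sim y_v$ and $\mathbb P(h(u)\ne h(v))\le2d_{\rm TV}(y_u,y_v)$ for all $u,v$. Let $d=h-h_0$, and let $P$ be the partition into the level sets of $d$. Then $\mathbb E\operatorname{cut}(P)\le3k$ and
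$$T_p(y,h_0;g)=\tfrac12L^p-\mathbb E\big\langle\psi_p(d),\Pi_P(g-h_0)\big\rangle .$$
By (3), $\mathbb E\|\Pi_P(g-h_0)\|_p^p\le4S^p$, so Hölder's inequality gives the first claim. By antisymmetry, $T_p(h_0,y;g)\le4L^{p-1}S-L^p/2$. This is nonpositive if $L\ge8S$, and at most $(8S)^p/2$ otherwise. $\square$

**Lemma VI.6.** *With probability at least $1-\delta/2$, for all $p\in\mathcal P$ and all integers $1\le k\le|E|$,*
$$S_{p,k}(\epsilon)\le C\kappa_p\big(\mu_{p,k}+b_p\big),\qquad\text{where }\mu_{p,k}=\mathbb E\,S_{p,k}(\epsilon).$$

*Proof.* For $p\ge2$ the norm is $1$-Lipschitz. Concentration and a union bound give the claim with failure probability at most $\delta/4$.

For $p<2$ we construct an event that does not involve $p$. For integers $j\ge0$ and $0\le l\le|E|$, let $n_j=N2^{-j}$ and
$$\Gamma_{j,l}(\epsilon)=\max\{\epsilon(B):|B|\le n_j,\ |\partial B|\le l\},\qquad\gamma_{j,l}=\mathbb E\,\Gamma_{j,l}(\epsilon).$$
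The function $\Gamma_{j,l}$ is $\sqrt{n_j}$-Lipschitz and nondecreasing in $l$, and $\gamma_{j,0}\le\sqrt{n_j}$. For each integer $i\ge1$, take the largest $l$ with $\gamma_{j,l}\le i\sqrt{n_j}$. Apply concentration at this $l$ with deviation $(u+i+j)\sqrt{n_j}$, where $u=\sqrt{2\log(8/\delta)}$. Since $\sum_{i\ge1,j\ge0}e^{-(i+j)^2/2}<1$, all these bounds hold for both $\pm\epsilon$ with probability at least $1-\delta/4$. For arbitrary $l$, taking $i=\lfloor\gamma_{j,l}/\sqrt{n_j}\rfloor+1$ then gives
$$\Gamma_{j,l}(\pm\epsilon)\le2\gamma_{j,l}+(2+j+u)\sqrt{n_j}.\tag{15}$$

Fix an $\epsilon$ satisfying (15) and a partition $P$. Put $X=\Pi_P\epsilon$ and $B_t=\{v:t<X(v)\le2t\}$. For nonempty $B_t$, let $l(t)=|\partial B_t|$, and define $j=j(t)$ by $n_j/2<|B_t|\le n_j$. Then
$$\sum_tl(t)\le2\operatorname{cut}(P),\qquad\epsilon(B_t)\ge tn_{j(t)}/2,\qquad\|X_+\|_p^p\le2^p\sum_tt^pn_{j(t)} .$$
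By (15), each such $t$ satisfies one of
$$\text{(i) }\ t\le4(2+j+u)/\sqrt{n_j},\qquad\qquad\text{(ii) }\ tn_j\le8\gamma_{j,l(t)} .$$
For the levels satisfying (i), a geometric sum over $t$ for each $j$ gives
$$\Big(\sum_{\rm(i)}t^pn_{j(t)}\Big)^{1/p}\le8\sum_{j\ge0}(2+j+u)\,n_j^{1/p-1/2}\le C(2-p)^{-2}b_p .$$

Let $Y=\sum_{\rm(ii)}t^pn_{j(t)}$. Take a fresh standard Gaussian vector $\epsilon^*$, let $B_t^*$ attain $\Gamma_{j(t),l(t)}(\epsilon^*)$, and set $\varphi=\sum_{\rm(ii)}t^{p-1}\mathbf 1_{B_t^*}$. Averaging over $\epsilon^*$ only, (ii) gives $\mathbb E\langle\varphi,\epsilon^*\rangle\ge Y/8$. Also $|\partial\varphi|\le2\operatorname{cut}(P)$.

At each vertex, $\varphi$ is at most $(1-2^{1-p})^{-1}\le2/(p-1)$ times its largest term. So $\|\varphi\|_q\le2Y^{1/q}/(p-1)$, where $q=p/(p-1)$. Apply Hölder's inequality and (3) to the partition into level sets of $\varphi$. This gives
$$Y^{1/p}\le\frac{32}{p-1}\big(1+\operatorname{cut}(P)/k\big)^{1/p}\mu_{p,k}.$$
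The same bounds hold for the negative part of $X$. Maximizing over $P$ in (3) completes the proof. $\square$
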